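\documentclass[12pt,a4paper]{amsart}
\usepackage{amssymb}
\newcommand{\xast}{x^{\ast}}
\newcommand{\z}{z^\delta}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cL}{\mathcal L}
\newcommand{\Xf}{X_{\mathrm{fin}}}
\newcommand{\spc}{\operatorname{SPC}}
\newcommand{\eps}{\varepsilon}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{Def}{Definition}
\theoremstyle{definition}
\newtheorem*{notation}{Notation}
\newtheorem{rem}{Remark}[section]

\title[Saturation is the price of consistency]{Saturation is the price of universal consistency in Bayesian inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider linear inverse problems with Gaussian white noise and fixed priors, that is, priors which depend neither on the operator, nor on the noise level, nor on the data. Such a prior is universally consistent on the Sobolev-type space $X_s$ if its posterior is consistent at every element of $X_s$, for every bounded injective operator. We show that all these priors saturate, Gaussian or not, and we determine by how much. For $1/2<s<\beta$, and for an operator with a two-sided link of order $p$, the best exponent of contraction which they can guarantee at every element of $X_\beta$ is
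$$\frac{2\beta}{2\beta+2p+\beta/s}.$$
The minimax rate is attained for $\beta=s$, by a Gaussian scale mixture, and for no larger $\beta$. Moreover, every fixed prior which adapts to all Sobolev smoothness has a posterior which escapes to infinity along a sequence of noise levels, for some injective operator and some infinitely smooth truth.
\end{abstract}
\maketitle

\section{Setup}\label{sec:setup}

Let $T\colon X\to Y$ be a bounded injective linear operator between real separable Hilbert spaces. An element $\xast\in X$ is to be recovered from
\begin{equation}\label{eq:model}
\z=T\xast+\delta\xi ,
\end{equation}
where $\xi$ is Gaussian white noise and $\delta\to0$. We fix an orthonormal basis $(e_j)_{j\ge1}$ of $X$, write $x_j=\langle x,e_j\rangle$, and measure smoothness by
$$\|x\|_t^2:=\sum_{j\ge1}j^{2t}x_j^2\quad(t\in\mathbb R),\qquad X_t:=\{x\in X:\|x\|_t<\infty\}\quad(t\ge0).$$
If $\|Tx\|\asymp\|x\|_{-p}$, then the minimax rate over balls of $X_\beta$ is $\delta^{2\beta/(2\beta+2p+1)}$.

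Unless stated otherwise, a \emph{prior} is one Borel probability measure $\Pi$ on $X$. It does not change with $T$, $\delta$ or $\z$.

\subsection*{Contraction and saturation}
We denote the posterior, averaged over the data, by
$$\mu^\delta_{T,\xast}(A):=\E^{\xast}\,\Pi(A\mid\z).$$
Its second moment about $\xast$ is the squared posterior contraction (SPC). The posterior is \emph{consistent} at $\xast$ if $\mu^\delta_{T,\xast}(\|x-\xast\|>\eps)\to0$ for each $\eps>0$. It \emph{contracts at rate $\eps_\delta$} at $\xast$ if $\mu^\delta_{T,\xast}(\|x-\xast\|>C\eps_\delta)\to0$ for some $C=C(\xast)$.

Consider a centered Gaussian prior with variances $j^{-2s}$, $s>1/2$, whose Cameron--Martin space is $X_s$. For diagonal $T$, a $\delta$-dependent rescaling gives the minimax rate only for $\beta\le2s+2p$, see \cite{KVZ}. This is called \emph{saturation}. Agapiou and Math\'e \cite{AM} removed it by preconditioning, that is, by giving the prior a data-dependent center. They also pointed to a surprising finding of \cite{SVZ} for the direct problem: if the scale has a hyper-prior, so that the prior is fixed, then saturation sets in already at $\beta=s$. A related threshold for rescaled non-Gaussian priors appears in \cite{AS}.

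Other fixed priors show no saturation. Priors with random regularity \cite{KSVZ}, random series \cite{Ray,GVY} and heavy-tailed series \cite{AC} attain the minimax exponent for every $\beta$; see \cite{ACE} for recent developments. So saturation may seem to be a defect of particular priors.

However, these results assume that the operator fits the basis of the prior. This is expressed by commutativity or by a link condition, see \cite{ALS,Mat,GVY}, and \cite{KS} for an approach through moduli of continuity. A regularization method is expected to do more: it should converge for every injective operator, with link conditions entering only the rates. We ask the same of a prior.

\begin{Def}[universal consistency]
A prior is \emph{universally consistent on $X_s$} if its posterior is consistent at every $\xast\in X_s$, for every bounded injective operator $T$.
\end{Def}

\subsection*{The trade-off}
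Can a universally consistent prior avoid saturation? It cannot. Our findings are as follows.
\begin{itemize}
\item Let $1/2<s<\beta$ and $\|Tx\|\asymp\|x\|_{-p}$. Among the priors which are universally consistent on $X_s$, the best exponent of contraction valid at all elements of $X_\beta$ is $2\beta/(2\beta+2p+\beta/s)$. In the minimax exponent, the dimension $1$ is thus replaced by $\beta/s$.
\item A Gaussian scale mixture is universally consistent on $X_s$ and attains the minimax rate for $\beta=s$. Hence no prior with this consistency property improves on the threshold found in \cite{SVZ}.
\item If a prior attains the minimax exponent for all $\beta$, for one such operator, then its posterior diverges for another injective operator, at a truth which belongs to every $X_s$.
\end{itemize}

Several earlier results are close in spirit. Freedman \cite{Fre} showed that inconsistency is generic among pairs of prior and truth. Here it is deduced, for a given prior, from good behavior in another problem. Difficulties of priors which ignore the design of the experiment are discussed in \cite{RBGK}. In regularization theory, Bakushinskii's veto \cite{Bak} is an obstruction for methods which ignore the noise level. Our operators confound a large change in one coordinate with a small rough perturbation, an idea which goes back to Seidman's example for least squares projection \cite{Sei}. Lower bounds by comparison of prior masses were developed by Castillo \cite{Cas}. Since nothing is assumed here about the form of the prior, we must first derive the prior mass from the contraction rate.

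\subsection*{Outline}
Section~\ref{sec:prep} collects notation and two standard tools. The results are stated in Section~\ref{sec:main}, leading to Theorems~\ref{thm:div} and~\ref{thm:main}. Section~\ref{sec:examples} applies them to known priors and compares with preconditioning. The proofs are in Section~\ref{sec:proofs}.

\section{Preparing the ground}\label{sec:prep}

\begin{notation}
$P_n$ is the orthogonal projection onto the span of $e_1,\dots,e_n$, and $Q_n:=I-P_n$. The set $\Xf$ consists of the elements with finitely many nonzero coordinates. The law of the data under $x$ is $\Prob_x$. Constants $c,C>0$ may change from line to line.
\end{notation}

\begin{Def}[link condition]
For $p\ge0$ we write $T\in\cL_p$ if there are $c,C>0$ with $c\|x\|_{-p}\le\|Tx\|\le C\|x\|_{-p}$ for all $x\in X$.
\end{Def}

The first tool is the usual combination of a test with a lower bound for the evidence, as in \cite{GGV}.

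\begin{lem}\label{lem:evidence}
Suppose that $\Pi(\|T(x-\xast)\|\le\rho)\ge e^{-F}$. Then, for each Borel set $A\subset X$ and each event $E$ determined by the data,
$$\mu^\delta_{T,\xast}(A)\le\frac{\delta^2}{\rho^2}+\Prob_{\xast}(E^c)+e^{F+2\rho^2/\delta^2}\int_A\Prob_x(E)\,\Pi(dx).$$
\end{lem}

The second tool is stability at a fixed noise level.

\begin{lem}\label{lem:cont}
Fix $\Pi$ and $\delta$. If $T_n\to T$ strongly and $x^{(n)}\to\xast$ in $X$, then $\mu^\delta_{T_n,x^{(n)}}\to\mu^\delta_{T,\xast}$ in total variation.
\end{lem}

\section{Assumptions and main results}\label{sec:main}

We show in \S~\ref{sec:mass} that fast contraction forces large prior mass, and in \S~\ref{sec:div} that large prior mass forces divergence. Universally consistent priors are constructed in \S~\ref{sec:priors}, and both sides are combined in \S~\ref{sec:exact}.

\subsection{From contraction to prior mass}\label{sec:mass}
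At resolution $M^{-s-\kappa}$ in the norm $\|\cdot\|_{-\kappa}$, the unit ball of $X_s$ has entropy of order $M$. The following property says that the prior gives certain distant points much more mass than it can give to all points of such a ball.

\begin{Def}[excess mass]\label{def:excess}
Let $s>0$ and $\kappa\ge0$. A prior has \emph{excess mass of order $(s,\kappa)$} if there is $\nu\in(0,1/4]$ with the following property. For all $v\in\Xf$, $k\in\mathbb N$, $\eta>0$, and all sufficiently large $J\in\mathbb N$, there are an integer $M\ge J$ and $y\in\Xf$ such that $\|y-v-ke_J\|_s\le\eta$ and
\begin{equation}\label{eq:excess}
\Pi\big(\|x-y\|_{-\kappa}\le M^{-s-\kappa-\nu}\big)\ge\exp(-M^{1-\nu}).
\end{equation}
The excess mass has \emph{degree $d$} if one can always take $M\le J^d$.
\end{Def}

For $0<s<\beta$ and $0\le\kappa\le p$ we set
\begin{equation}\label{eq:theta}
\theta_\kappa:=\frac{2\beta}{2\beta+2p+(\beta+\kappa)/(s+\kappa)}.
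\end{equation}
This increases with $\kappa$, and it is strictly smaller than the minimax exponent $2\beta/(2\beta+2p+1)$.

\begin{prop}\label{prop:mass}
Let $0<s<\beta$, $0\le\kappa\le p$, $T_0\in\cL_p$ and $\theta>\theta_\kappa$.
\begin{enumerate}
\item If the posterior for $T_0$ contracts at rate $\delta^\theta$ at every element of $X_\beta$, then $\Pi$ has excess mass of order $(s,\kappa)$.
\item It has excess mass of this order and of some finite degree if, for some $m\ge1$ and all $y\in X_\beta$,
\begin{equation}\label{eq:poly}
\mu^\delta_{T_0,y}\big(\|x-y\|\le\delta^\theta\big)\ge\tfrac12\quad\text{whenever }\delta\le(2+\|y\|_\beta)^{-m}.
\end{equation}
\end{enumerate}
\end{prop}

\begin{rem}\label{rem:poly}
By Markov's inequality, (\ref{eq:poly}) follows from any bound $\spc\le C(1+\|\xast\|_\beta)^{C}\delta^{2\theta'}$, valid for $\delta\le1$ and all $\xast\in X_\beta$, with $\theta'>\theta$.
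\end{rem}

\subsection{From prior mass to divergence}\label{sec:div}
We say that the posterior \emph{diverges at $(T,\xast)$} if there are $\delta_k\to0$ such that $\mu^{\delta_k}_{T,\xast}(A)\to0$ for every bounded Borel set $A$. A \emph{sparse modification} of $T_1\in\cL_\kappa$ is an injective operator $T$ with $\|Tx\|\le C\|x\|_{-\kappa}$, such that $Te_j=T_1e_j$ for all $j$ outside a sequence $(J_k)$ with $J_{k+1}>2J_k$.

\begin{prop}\label{prop:div}
Let $T_1\in\cL_\kappa$, and let $\Pi$ have excess mass of order $(s,\kappa)$.
\begin{enumerate}
\item The posterior diverges at $(T,\xast)$ for a sparse modification $T$ of $T_1$ and some $\xast\in X_s$. If $\kappa>0$, then $\|T-T_1\|$ can be made arbitrarily small.
\item If the excess mass has degree $d$, then we can achieve in (1) that $\|Tx\|\ge c\|x\|_{-q}$ for all $x$, where $q=d(s+\kappa+\nu)$.
\item If $\Pi$ has excess mass of order $(s,\kappa)$ for every $s>0$, then we can achieve in (1) that $\xast\in\bigcap_{s>0}X_s$.
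\end{enumerate}
\end{prop}

The two propositions together give our first main result.

\begin{thm}\label{thm:div}
Let $\Pi$ be any prior, $0\le\kappa\le p$, $T_0\in\cL_p$ and $T_1\in\cL_\kappa$. For instance, $T_1=T_0$.
\begin{enumerate}
\item Let $0<s<\beta$ and $\theta>\theta_\kappa$. If the posterior for $T_0$ contracts at rate $\delta^\theta$ at every element of $X_\beta$, then it diverges at $(T,\xast)$ for a sparse modification $T$ of $T_1$ and some $\xast\in X_s$.
\item If in addition (\ref{eq:poly}) holds, then $T$ can be chosen such that
$$c\|x\|_{-q}\le\|Tx\|\le C\|x\|_{-\kappa},\qquad x\in X,$$
for some $q<\infty$.
\item Suppose that, for all $\beta>0$ and $\theta<2\beta/(2\beta+2p+1)$, the posterior for $T_0$ contracts at rate $\delta^\theta$ at every element of $X_\beta$. Then it diverges at $(T,\xast)$ for a sparse modification $T$ of $T_1$ and some $\xast\in\bigcap_{s>0}X_s$.
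\end{enumerate}
\end{thm}

\begin{rem}
The problem in item (2) is only moderately ill-posed. The lower bound gives a bounded operator $V$ with $VTe_j=j^{-q}e_j$. So a truncated series estimator based on $V\z$ recovers $\xast$ at the rate $\delta^{2s/(2s+2q+1)}$.
\end{rem}

\subsection{Universally consistent priors}\label{sec:priors}
Let $s>1/2$ and $C_0e_j=j^{-2s}e_j$. The first prior is the scale mixture
$$\Gamma:=\int_0^1\cN(0,\tau^2C_0)\,d\tau .$$
The second is a reweighting of $\Gamma$, designed for a given $\beta>s$. Fix $0<t<s-1/2$, so that $\Gamma(X_t)=1$. For $i\ge2$ and $x\in X_t$ let
\begin{align*}
\chi_i(x)&:=\mathbf 1\big\{\|Q_{2^i}x\|>2^{-i\beta}\,i^{\,\|x\|_t+1}\big\},\qquad\lambda_i:=i\,2^{i\beta/s},\\
G_i&:=\big\{x\in X_t:\ |x_{2^l}|>2^{-l\beta}\,l^{\,\|x\|_t+\chi_i(x)}\ \text{ for all }l\ge i\big\}.
\end{align*}
We define
\begin{equation}\label{eq:repel}
\Gamma_\beta(dx)\propto f(x)\,\Gamma(dx),\qquad f(x):=e^{-\|x\|_t}\sum_{i\ge2}e^{-\lambda_i}\mathbf 1_{G_i}(x).
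\end{equation}
The function $f$ is bounded. Since $\beta>s$, the Borel--Cantelli lemma shows that $f>0$ almost surely under $\Gamma$. Hence $\Gamma_\beta$ is equivalent to $\Gamma$, and both have full support. Neither prior depends on $p$.

The prior $\Gamma_\beta$ \emph{repels} smooth elements, since each $G_i$ stays at positive distance from each element of $X_\beta$. The posterior must therefore move to larger $i$ as $\delta$ decreases. In this way the index $i$ takes the role of the noise level, and $\chi_i$ can impose a truncation which matches it.

\begin{prop}\label{prop:cons}
The priors $\Gamma$ and $\Gamma_\beta$ are universally consistent on $X_s$.
\end{prop}

\begin{prop}\label{prop:rate}
Let $p\ge0$ and $T\in\cL_p$.
\begin{enumerate}
\item Under $\Gamma$ the posterior contracts at rate $\delta^{2s/(2s+2p+1)}$ at every $\xast\in X_s$.
\item Under $\Gamma_\beta$ it contracts at every $\xast\in X_\beta$ at rate
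$$\delta^{2\beta/(2\beta+2p+\beta/s)}\log^C(1/\delta),$$
where $C$ depends on $\xast$.
\end{enumerate}
\end{prop}

Rates of the type in item (1) are known, see \cite{SVZ} and \cite[Sect.~7]{GVY}. We include the short proof because it shares a lemma with item (2).

\subsection{The exact exponent}\label{sec:exact}
Taking $\kappa=0$ and $T_1=I$ in Theorem~\ref{thm:div}(1), and using Propositions~\ref{prop:cons} and~\ref{prop:rate}, we obtain our second main result.

\begin{thm}\label{thm:main}
Let $1/2<s<\beta$, $p\ge0$ and $T_0\in\cL_p$. Consider the numbers $\theta$ for which some prior is universally consistent on $X_s$ and has a posterior for $T_0$ which contracts at rate $\delta^\theta$ at every element of $X_\beta$. Their supremum is
$$\frac{2\beta}{2\beta+2p+\beta/s}.$$
The prior $\Gamma_\beta$ attains this exponent up to logarithmic factors, for all $p$ and all $T_0\in\cL_p$ at once. For $\beta=s$ the prior $\Gamma$ is universally consistent on $X_s$ and attains the minimax rate.
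\end{thm}

\begin{rem}
For $p>0$ the exponent is unchanged if consistency is required only for compact operators. This follows by taking $\kappa>0$ small in Theorem~\ref{thm:div}.
\end{rem}

\section{Examples and discussion}\label{sec:examples}

\subsection{Adaptive priors}
Hierarchical priors with random regularity \cite{KSVZ}, random series priors \cite{GVY} and oversmoothed heavy-tailed priors \cite{AC} provide fixed priors which satisfy the hypothesis of Theorem~\ref{thm:div}(3). None of these is universally consistent on any $X_s$. No change of hyper-priors or tails can repair this while the prior stays fixed and fully adaptive.

\subsection{A sieve prior}
For concrete priors Definition~\ref{def:excess} can be checked directly. Let $\Pi=\sum_{n\ge1}2^{-n}\cN(0,P_n)$ and $d>1$. We take $y=v+ke_J$ and $M=\lfloor J^d\rfloor$. For large $J$, the component $n=J$ gives the set in (\ref{eq:excess}) mass at least $\exp(-CJ\log J)$. So (\ref{eq:excess}) holds if $\nu<1-1/d$. By Proposition~\ref{prop:div}(2), for all $s>0$, $p\ge0$ and $q>p+s$, the posterior diverges at an element of $X_s$ for an operator with $c\|x\|_{-q}\le\|Tx\|\le C\|x\|_{-p}$.

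\subsection{The preconditioned prior}
Let $\beta\ge s>1/2$ and $\alpha=\delta^{4(s+p)/(2\beta+2p+1)}$. Consider the Gaussian prior of \cite{AM}, with covariance $(\delta^2/\alpha)C_0$ and a center obtained by spectral cut-off. For $T^*Te_j=j^{-2p}e_j$ it attains the minimax rate on $X_\beta$, by \cite[Prop.~4.2]{AM}.

Now let $T$ be any bounded injective operator, $B=TC_0^{1/2}$ and $\xast=C_0^{1/2}w\in X_s$. Lemma~2.1 and Proposition~2.1 of \cite{AM} do not use commutativity, and they give
$$\spc\le\big\|\alpha(\alpha I+B^*B)^{-1}w\big\|^2+5\,\frac{\delta^2}{\alpha}\operatorname{tr}C_0 .$$
Both terms tend to zero, because $B$ is injective, $\alpha\to0$ and $\delta^2/\alpha\to0$. For $\beta>s$ this procedure therefore has two properties which no fixed prior can combine. For $\beta\le2s+2p$ the $\delta$-dependent scaling alone achieves this, and the center extends it to all $\beta$.

\subsection{Summary and discussion}
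Table~\ref{tab} collects the results.

\begin{table}[ht]
\renewcommand{\arraystretch}{1.6}
\centering
\begin{tabular}{|l|c|c|c|}
\hline
prior & fixed & univ.\ consistent on $X_s$ & exponent on $X_\beta$\\\hline\hline
scale mixture $\Gamma$ & yes & yes & $\frac{2s}{2s+2p+1}$\\
$\Gamma_\beta$ (best possible) & yes & yes & $\frac{2\beta}{2\beta+2p+\beta/s}$\\
fully adaptive & yes & no & $\frac{2\beta}{2\beta+2p+1}$\\
preconditioned \cite{AM} & no & yes & $\frac{2\beta}{2\beta+2p+1}$\\\hline
\end{tabular}
\vspace*{.5\baselineskip}
\caption{Guaranteed exponents for $1/2<s<\beta$ and $T^*Te_j=j^{-2p}e_j$.}\label{tab}
\end{table}

The operators in Theorem~\ref{thm:div} are built from the prior, so the theorem makes no claim about a prescribed operator. The polynomial lower bound in its item (2) is not asserted for the infinitely smooth truth in item (3). Our upper bounds are pointwise in $\xast$, and $\Gamma_\beta$ depends on $\beta$. For $p>0$ we do not know whether one prior attains the exponent of Theorem~\ref{thm:main} for all $\beta$ simultaneously.

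\section{Proofs and auxiliary results}\label{sec:proofs}

For $h\in Y$ let $\Lambda_h:=\exp(\langle h,\xi\rangle-\|h\|^2/2)$. Under (\ref{eq:model}) the posterior is proportional to $\Lambda_{h(x)}\Pi(dx)$, where $h(x)=T(x-\xast)/\delta$. We also use that a standard Gaussian vector $g$ in $\mathbb R^n$ satisfies
\begin{equation}\label{eq:chi}
\Prob\big(\|g\|\ge(1+r)\sqrt n\big)\le e^{-r^2n/2},\qquad r>0.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:evidence}]
Let $\bar h$ be the mean of $h(x)$ under $\Pi$ conditioned on $\|T(x-\xast)\|\le\rho$. By Jensen's inequality,
$$\log\int\Lambda_{h(x)}\,\Pi(dx)\ge-F+\langle\bar h,\xi\rangle-\frac{\rho^2}{2\delta^2}.$$
Since $\|\bar h\|\le\rho/\delta$, Chebyshev's inequality gives $\langle\bar h,\xi\rangle\ge-\rho^2/\delta^2$ outside an event of probability at most $\delta^2/\rho^2$. The claim now follows from $\E^{\xast}[\mathbf 1_E\Lambda_{h(x)}]=\Prob_x(E)$.
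\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cont}]
The functions $h_n(x)=T_n(x-x^{(n)})/\delta$ converge pointwise to $h$, and $\E|\Lambda_g-\Lambda_{g'}|\le\min\{2,\|g-g'\|\}$ for $g,g'\in Y$. By dominated convergence, $\E\int|\Lambda_{h_n(x)}-\Lambda_{h(x)}|\,\Pi(dx)\to0$. The limiting normalizing constant is almost surely positive. So the total variation distance of the posteriors tends to zero in probability, and hence in mean.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mass}]
In item (1) we first decrease $\theta$ slightly, keeping $\theta>\theta_\kappa$, so that the constant in the rate can be taken to be one. The inequality $\theta>\theta_\kappa$ is equivalent to
$$2-2\theta(1+p/\beta)<\theta\,\frac{1+\kappa/\beta}{s+\kappa}.$$
The right-hand side also exceeds $\theta/\beta$, because $\beta>s$. Hence we can fix $\sigma>\beta$ and $\gamma,\gamma'$ with
\begin{equation}\label{eq:gamma}
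\max\Big\{\frac\theta\sigma,\ 2-2\theta\Big(1+\frac p\sigma\Big)\Big\}<\gamma<\gamma'<\theta\,\frac{1+\kappa/\sigma}{s+\kappa}.
\end{equation}

\emph{Step 1: a chain of centers.} Suppose that $y^0\in\Xf$, $\eta'>0$ and $\delta_0\le1$ satisfy
\begin{equation}\label{eq:local}
\mu^\delta_{T_0,y}\big(\|x-y\|\le\delta^\theta\big)\ge\tfrac12\quad\text{for }\|y-y^0\|_\beta\le\eta',\ \delta\le\delta_0 .
\end{equation}
Constants in this step do not depend on $y^0,\eta',\delta_0$. For $i\ge0$ put
$$\delta_i=2^{-i}\delta_0,\qquad\eps_i=\delta_i^\theta,\qquad K_i=\lceil\eps_i^{-1/\sigma}\rceil,\qquad\rho_i=\eps_i^{1+p/\sigma}.$$
We have $\sum_iK_i^\beta\eps_i\le C\delta_0^{\theta(1-\beta/\sigma)}$. We assume that $\delta_0$ is so small that
\begin{equation}\label{eq:small}
\sum_{i\ge0}K_i^\beta\eps_i\le\eta'.
\end{equation}
We shall construct $y^i\in\Xf$ and $F_i$ with $\Pi(\|x-y^i\|\le\eps_i)\ge e^{-F_i}$.

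A fixed centered ball has prior mass at least $1/2$. So Lemma~\ref{lem:evidence} applies at $(y^0,\delta_0)$ with $F=\log2$, with $\rho=C(1+\|y^0\|)\ge2\delta_0$, and with $E$ the sure event. Comparing it with (\ref{eq:local}), we may take $F_0=C(1+\|y^0\|)^2\delta_0^{-2}$.

Given $y^i$, cover the ball $\{h\in P_{K_i}X:\|h\|\le\eps_i\}$ by at most $(3\eps_i/\rho_i)^{K_i}\le\exp(C\delta_i^{-\gamma})$ balls of radius $\rho_i$ with centers in it. If $\|x-y^i\|\le\eps_i$, then $\|Q_{K_i}(x-y^i)\|_{-p}\le\rho_i$. Thus, for one of the centers $h$, the element $y^{i+1}:=y^i+h$ satisfies
\begin{equation}\label{eq:chain}
\Pi\big(\|x-y^{i+1}\|\le2\eps_i,\ \|x-y^{i+1}\|_{-p}\le2\rho_i\big)\ge\exp(-F_i-C\delta_i^{-\gamma}).
\end{equation}
Since $\|h\|_\beta\le K_i^\beta\eps_i$, condition (\ref{eq:small}) keeps $y^{i+1}$ in the ball where (\ref{eq:local}) holds. Apply Lemma~\ref{lem:evidence} at $(y^{i+1},\delta_{i+1})$ with $\rho=2\delta_{i+1}+C\rho_i$. By (\ref{eq:gamma}) we have $\rho^2/\delta_{i+1}^2\le C\delta_i^{-\gamma}$, and so
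$$\tfrac12\le\tfrac14+\exp(F_i+C\delta_i^{-\gamma})\,\Pi\big(\|x-y^{i+1}\|\le\eps_{i+1}\big).$$
We may therefore take $F_{i+1}=F_i+C\delta_i^{-\gamma}$. Summation gives $F_i\le F_0+C\delta_i^{-\gamma}$.

On the set in (\ref{eq:chain}), interpolation yields $\|x-y^{i+1}\|_{-\kappa}\le2\eps_i^{1+\kappa/\sigma}$. For $M\ge\delta_0^{-\gamma'}$ let $i$ be the largest index with $\delta_i^{-\gamma'}\le M$, and put $y=y^{i+1}$. Then $\|y-y^0\|_\beta\le\eta'$ and
$$\Pi\big(\|x-y\|_{-\kappa}\le CM^{-\theta(1+\kappa/\sigma)/\gamma'}\big)\ge\exp\big(-F_0-CM^{\gamma/\gamma'}\big).$$
By (\ref{eq:gamma}) there are $\nu\in(0,1/4]$ and $M_0$, independent of $y^0,\eta',\delta_0$, such that this implies (\ref{eq:excess}) whenever
\begin{equation}\label{eq:M}
M\ge\max\big\{M_0,\ \big((1+\|y^0\|)/\delta_0\big)^{1/\nu}\big\}.
\end{equation}

\emph{Step 2: item (1).} By Lemma~\ref{lem:cont} the sets
$$\big\{y\in X_\beta:\ \mu^\delta_{T_0,y}(\|x-y\|\le\delta^\theta)\ge\tfrac12\ \text{ for all }\delta\le1/n\big\},\qquad n\in\mathbb N,$$
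are closed in $X_\beta$. They cover $X_\beta$, so by Baire's theorem the union of their interiors is dense. Given $v,k,\eta,J$, choose $y^0\in\Xf$ in this union with $\|y^0-v-ke_J\|_\beta\le\eta/2$. Then (\ref{eq:local}) and (\ref{eq:small}) hold for some $\eta'\le\eta/2$ and $\delta_0$. Any integer $M\ge J$ satisfying (\ref{eq:M}) will do.

\emph{Step 3: item (2).} Take $y^0=v+ke_J$, $\eta'=\min\{\eta,1\}$ and $\delta_0=J^{-m(\beta+1)}$. For large $J$ we have $3+\|y^0\|_\beta\le J^{\beta+1}$, so (\ref{eq:poly}) gives (\ref{eq:local}). Also (\ref{eq:small}) holds for large $J$. Finally, $M=J^d$ satisfies (\ref{eq:M}) for large $J$, if $d$ is an integer with $d\ge(m(\beta+1)+1)/\nu$.
\end{proof}

The next lemma is the main step towards divergence. A change in one column of the operator makes a well supported point $y$ produce nearly the same data as a distant truth, which the prior supports badly.

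\begin{lem}\label{lem:step}
Let $S\in\cL_\kappa$, $s>0$, $\nu\in(0,1/4]$, $k\in\mathbb N$ and $\eta\in(0,1]$. There is $M_1$, depending only on these, with the following property. Suppose that $M\ge M_1$, $J\le M$, and that $y$ satisfies (\ref{eq:excess}). Then there are $\delta\le1/k$ and $u\in(P_{2M}-P_M)X$ with $\|u\|_s\le\eta$ such that
$$\mu^\delta_{SW,x'}\big(\|x-x'\|\le k/2\big)\le1/k.$$
Here $x':=y-ke_J+u$, and the operator $W$ is given by $We_j=e_j$ for $j\ne J$ and
$$We_J=\epsilon e_J+u/k,\qquad\epsilon:=J^\kappa M^{-s-\kappa-\nu}.$$
\end{lem}

\begin{proof}
Constants in this proof do not depend on $J,M,y$. Write $P=P_{2M}-P_M$. Let $u\in PX$ have coordinates of equal modulus and independent random signs, with $\|u\|=\eta(2M)^{-s}$. Then $\|u\|_s\le\eta$. By Hoeffding's inequality, each fixed $x$ belongs to
$$D_u:=\big\{x:\ \langle P(x-y),u\rangle>\tfrac12\|P(x-y)\|\,\|u\|\big\}$$
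with probability at most $e^{-M/8}$. By Fubini's theorem we can fix the signs such that $\Pi(D_u)\le e^{-M/8}$.

\emph{Evidence.} Since $J\le M$ and $\epsilon\le1$, we have $\|Wx\|_{-\kappa}\le2\|x\|_{-\kappa}$ for all $x$. Moreover, $W(y-x')=k\epsilon e_J$. Hence (\ref{eq:excess}) gives
$$\Pi\big(\|SW(x-x')\|\le\rho\big)\ge\exp(-M^{1-\nu}),\qquad\rho:=CM^{-s-\kappa-\nu}.$$

\emph{Separation.} Let $A=\{\|x-x'\|\le k/2\}$. As $PW(y-x')=0$, we have
$$PW(x-x')=P(x-y)-\lambda u,\qquad\lambda:=(y-x)_J/k,$$
and $\lambda\ge1/2$ on $A$. For $x\in A\setminus D_u$, with $r=\|P(x-y)\|$, this yields
$$\|PW(x-x')\|^2\ge r^2-\lambda r\|u\|+\lambda^2\|u\|^2\ge\tfrac34\lambda^2\|u\|^2\ge\|u\|^2/9.$$

\emph{Test.} The link condition gives $\|Px\|\le L\|Sx\|$ with $L=CM^\kappa$. So $P=VS$ for an operator $V\colon Y\to PX$ with $\|V\|\le L$. Put
$$\delta:=\frac{\|u\|}{18L\sqrt M}\asymp M^{-s-\kappa-1/2},\qquad E:=\big\{\|V\z-PWx'\|\le\|u\|/6\big\}.$$
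Under $x$ we have $V\z=PWx+\delta V\xi$. By (\ref{eq:chi}), $\|\delta V\xi\|\ge\|u\|/6$ has probability at most $e^{-2M}$. Therefore $\Prob_{x'}(E^c)\le e^{-2M}$, and $\Prob_x(E)\le e^{-2M}$ for $x\in A\setminus D_u$. Since $\rho^2/\delta^2\asymp M^{1-2\nu}$, Lemma~\ref{lem:evidence} gives
$$\mu^\delta_{SW,x'}(A)\le CM^{2\nu-1}+e^{-2M}+e^{CM^{1-\nu}}\big(e^{-M/8}+e^{-2M}\big).$$
This bound and $\delta$ both tend to zero as $M\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:div}]
We construct $x^{(k)}\in\Xf$ and $S_k=T_1W_1\cdots W_k\in\cL_\kappa$, starting from $x^{(0)}=0$ and $S_0=T_1$.

At stage $k$ we choose $\eta_k\in(0,2^{-k}]$ and then a large $J_k$, with $J_k>2M_{k-1}$ if $k>1$. Definition~\ref{def:excess}, with $v=x^{(k-1)}$ and $\eta=\eta_k$, provides $M_k$ and $y$. Lemma~\ref{lem:step}, with $S=S_{k-1}$, then provides $W_k$, $\delta_k\le1/k$ and $x^{(k)}:=x'$ such that
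\begin{equation}\label{eq:stage}
\|x^{(k)}-x^{(k-1)}\|_s\le2\eta_k,\qquad\mu^{\delta_k}_{S_k,x^{(k)}}\big(\|x-x^{(k)}\|\le k/2\big)\le1/k.
\end{equation}
The operator $W_k$ acts invertibly on the block of coordinates $J_k,\dots,2M_k$, and as the identity elsewhere. In particular $S_k\in\cL_\kappa$.

By Lemma~\ref{lem:cont} there are $n_k\in\mathbb N$ and $\zeta_k>0$ such that the second bound in (\ref{eq:stage}) holds, with $2/k$ in place of $1/k$, for every measure $\mu^{\delta_k}_{T,\xast}$ with
$$\|T\|\le2\|T_1\|,\qquad TP_{n_k}=S_kP_{n_k},\qquad\|\xast-x^{(k)}\|\le\zeta_k .$$
Indeed, otherwise there would be a sequence of exceptions which converges to $(S_k,x^{(k)})$ in the sense of that lemma. At all later stages $l>k$ we require $J_l>n_k$ and $2\eta_l\le2^{k-l}\zeta_k$.

Let $\xast=\lim x^{(k)}\in X_s$. The blocks are disjoint, so $W=\prod_kW_k$ is block diagonal and injective. Its norm is at most $2$, both for $\|\cdot\|$ and for $\|\cdot\|_{-\kappa}$. Hence $T=T_1W$ is a sparse modification of $T_1$, and
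$$\mu^{\delta_k}_{T,\xast}\big(\|x-x^{(k)}\|\le k/2\big)\le2/k\quad\text{for all }k.$$
Since $(x^{(k)})$ is bounded, the posterior diverges. The range of $W-I$ involves only coordinates $j\ge J_1$, so $\|T-T_1\|\le CJ_1^{-\kappa}$. This proves (1).

For (2), let $x$ be supported in the $k$-th block, and let $\epsilon_k$ be the number $\epsilon$ of that stage. From $x_{J_k}=(Wx)_{J_k}/\epsilon_k$ we get $\|x\|_{-\kappa}\le3\epsilon_k^{-1}\|Wx\|_{-\kappa}$. As $M_k\le J_k^d$, it follows that
$$\|x\|_{-q}\le J_k^{\kappa-q}\|x\|_{-\kappa}\le3J_k^{-q}M_k^{s+\kappa+\nu}\|Wx\|_{-\kappa}\le3\|Wx\|_{-\kappa}.$$
Summing the squares over the blocks and the remaining coordinates gives (2).

For (3) we carry out stage $k$ with $s=k$. Then $\|x^{(k)}-x^{(k-1)}\|_k\le2^{1-k}$, so the limit belongs to every $X_s$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cons}]
Let $T$ be bounded and injective, and $\xast=C_0^{1/2}w\in X_s$. We shall prove for both priors that
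\begin{equation}\label{eq:tight}
\lim_{R\to\infty}\ \sup_{\delta>0}\ \mu^\delta_{T,\xast}(\|x\|_t>R)=0 .
\end{equation}
This suffices. Indeed, the set $\{\|x\|_t\le R,\ \|x-\xast\|\ge\eps\}$ is compact in $X$. By injectivity it is covered by finitely many sets $A=\{|\langle T(x-\xast),g\rangle|>2a\}$, with $\|g\|=1$ and $a>0$. For $E=\{|\langle\z-T\xast,g\rangle|\le a\}$ we have $\Prob_{\xast}(E^c)\to0$, and $\Prob_x(E)\le e^{-a^2/(2\delta^2)}$ on $A$. The prior has full support, so Lemma~\ref{lem:evidence} with $\rho=a/3$ gives $\mu^\delta_{T,\xast}(A)\to0$.

\emph{Step 1: the prior $\Gamma$.} Let $(b_j^2,v_j)$ be an eigensystem of $\delta^{-2}C_0^{1/2}T^*TC_0^{1/2}$. Given $\tau$, the posterior is a Gaussian measure $\gamma_\tau$ with covariance at most $C_0$ and mean
$$m_\tau=C_0^{1/2}\sum_j\Big(\frac{\tau^2b_j^2}{1+\tau^2b_j^2}\langle w,v_j\rangle+\frac{\tau^2b_j}{1+\tau^2b_j^2}\,\xi_j\Big)v_j,$$
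where the $\xi_j$ are independent standard normal variables. Put $H^2=\sum_jj^{2t-2s}<\infty$. The coefficient of $\xi_j$ vanishes at $\tau=0$, and its derivative in $\tau$ is $2\tau b_j/(1+\tau^2b_j^2)^2\le1$. Integrating over $\tau$ we obtain
\begin{equation}\label{eq:gauss}
\E\sup_{\tau\le1}\|m_\tau\|_t\le\|w\|+H,\qquad\int\|x-m_\tau\|_t\,\gamma_\tau(dx)\le H .
\end{equation}
The posterior is a mixture of the $\gamma_\tau$, so (\ref{eq:tight}) holds for $\Gamma$.

\emph{Step 2: the prior $\Gamma_\beta$.} Now the posterior is a mixture of the normalized measures $f\gamma_\tau$. Let $\eps>0$. By (\ref{eq:gauss}) there is $R_0\ge1$, independent of $\delta$, such that with probability at least $1-\eps$
$$\|m_\tau\|_t\le R_0,\qquad\gamma_\tau(\|x-m_\tau\|_t\le R_0)\ge\tfrac12\qquad\text{for all }\tau\le1 .$$
We work on this event, fix $\tau$, and drop it from the notation.

The weight $f$ has the following monotonicity. For $D\ge1$,
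\begin{equation}\label{eq:mono}
\left.\begin{aligned}&\|x\|_t\le\|y\|_t-D,\\&|x_{2^l}|\ge l^{1-D}|y_{2^l}|\ \text{ for all }l\ge2\end{aligned}\right\}\quad\Longrightarrow\quad f(x)\ge e^Df(y).
\end{equation}
Indeed, $y\in G_i$ then implies $|x_{2^l}|>2^{-l\beta}l^{\|x\|_t+1}$ for all $l\ge i$, and hence $x\in G_i$.

Let $y,y'$ be independent with law $\gamma$. For each $u\in[0,1]$ the element
$$x(u):=m+\frac{2u}{1+u^2}(y-m)+\frac{1-u^2}{1+u^2}(y'-m)$$
again has law $\gamma$, and $x(1)=y$. Let $r\ge R_0$ be an integer, and suppose that $r\le\|y\|_t<r+1$ and $\|y'-m\|_t\le R_0$. For $u\le1/r$ we then have $\|x(u)\|_t\le R_1:=2R_0+6$. So the first condition in (\ref{eq:mono}) holds for $x(u)$, with $D=r-R_1$.

For the second condition we use the Remez inequality, see \cite[Ch.~5]{BE}: a polynomial $\pi$ of degree at most two satisfies $\sup_{[0,1]}|\pi|\le(4/|U|)^2\sup_U|\pi|$ for each $U\subset[0,1]$ of Lebesgue measure $|U|>0$. We apply it to $\pi(u)=(1+u^2)\,x(u)_{2^l}$, for which $\pi(1)=2y_{2^l}$. It shows that the set of $u\in[0,1]$ with $|x(u)_{2^l}|<l^{1-D}|y_{2^l}|$ has measure at most $4l^{(1-D)/2}$. For all $r\ge r_0(R_0)$ we have $D\ge1$, and the sum of these bounds over $l\ge2$ is at most $1/(2r)$.

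Thus $f(x(u))\ge e^{r-R_1}f(y)$ on at least half of the interval $[0,1/r]$. It follows that
$$\int f\,d\gamma=r\int_0^{1/r}\E f(x(u))\,du\ge\tfrac14\,e^{r-R_1}\int_{\{r\le\|y\|_t<r+1\}}f\,d\gamma .$$
The bound is uniform in $\tau$. So, with probability at least $1-\eps$, the posterior gives each shell $\{r\le\|x\|_t<r+1\}$, $r\ge r_0$, mass at most $4e^{R_1-r}$. Summing over $r$ proves (\ref{eq:tight}).
\end{proof}

Both rates in Proposition~\ref{prop:rate} rest on the following testing argument, which uses Galerkin spaces as in \cite{GVY}.

\begin{lem}\label{lem:forward}
Let $T\in\cL_p$, and let $\Pi$ have a bounded density with respect to $\Gamma$. Suppose that integers $N=N(\delta)\to\infty$ satisfy
$$\|Q_N\xast\|_{-p}\le C\delta\sqrt N,\qquad\Pi\big(\|x-\xast\|_{-p}\le C\delta\sqrt N\big)\ge e^{-CN}.$$
Then there is $C'$ such that
$$\mu^\delta_{T,\xast}\big(\|x-\xast\|_{-p}\le C'\delta\sqrt N,\ \|Q_Nx\|\le C'\delta N^{p+1/2}\big)\to1 .$$
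\end{lem}

\begin{proof}
Let $P$ be the orthogonal projection onto $TP_NX$, and let $E=\{\|P(\z-T\xast)\|\le2\delta\sqrt N\}$. Then $\Prob_{\xast}(E^c)\to0$. Let $A$ be the complement of the set in the assertion. By Lemma~\ref{lem:evidence} it suffices to find, for each $L$, a constant $C'$ such that
$$\int_A\Prob_x(E)\,\cN(0,\tau^2C_0)(dx)\le2e^{-LN}\quad\text{for all }\tau .$$

First let $\tau>L_1\delta N^{s+p}$. Given $Q_Nx$ and the noise, the event $E$ confines $P_Nx$ to a set of diameter at most $C\delta N^{p+1/2}$, by the link condition. This set has volume at most $(C\delta N^p)^N$, and the density of $P_Nx$ is at most $(\tau N^{-s})^{-N}$. So the integral is at most $(C/L_1)^N$, which is below $e^{-LN}$ for large $L_1$.

Now let $\tau\le L_1\delta N^{s+p}$. By Gaussian concentration, for large $L_2$ we have $\|Q_Nx\|\le L_2\delta N^{p+1/2}$ outside a set of measure $e^{-LN}$. For such $x$,
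\begin{align*}
\|PT(x-\xast)\|&\ge\|TP_N(x-\xast)\|-\|TQ_N(x-\xast)\|\\
&\ge c\|x-\xast\|_{-p}-C(1+L_2)\,\delta\sqrt N .
\end{align*}
If also $x\in A$, and $C'\ge L_2$ is large, then (\ref{eq:chi}) gives $\Prob_x(E)\le e^{-LN}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rate}]
Constants may depend on $\xast$. Given $\tau$, we write a draw from $\Gamma$ as $x_j=\tau j^{-s}g_j$, with independent standard normal $g_j$.

\emph{Item (1).} Let $N=\lceil\delta^{-2/(2s+2p+1)}\rceil$, so that $\delta\sqrt N\asymp N^{-s-p}$. Let $\tau\sqrt N\in[1/2,1]$. With probability at least $e^{-CN}$ we have $|g_j|\le(j/N)^{s+p}$ for all $j\le N$. Independently, $\|Q_Nx\|_{-p}\le CN^{-s-p}$ with probability at least $1/2$. Together these events give $\|x\|_{-p}\le CN^{-s-p}$. By the Cameron--Martin formula, shifting this symmetric set by $\xast$ costs at most a factor $\exp(-2N\|\xast\|_s^2)$. So Lemma~\ref{lem:forward} applies, and on the set given there
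$$\|x-\xast\|\le N^p\|x-\xast\|_{-p}+\|Q_Nx\|+\|Q_N\xast\|\le CN^{-s}.$$

\emph{Item (2), prior mass.} Put $R=\|\xast\|_t$ and $\rho_i=2^{-i(\beta+p)}i^{R+1/4}$. We claim that for large $i$
\begin{equation}\label{eq:lower}
\Gamma_\beta\big(\|x-\xast\|_{-p}\le C\rho_i\big)\ge e^{-C\lambda_i}.
\end{equation}
Let $n=\lceil2^{i\beta/s}\rceil$ and $\tau\sqrt n\in[1/2,1]$. Fix an integer $b>\beta/s$ with $b(\beta-s)\ge\beta/s$, and let
$$\mathcal I=\{1,\dots,n\}\cup\{2^l:\ i\le l\le bi\}.$$
Define $y$, supported on $\mathcal I$, by $y_{2^l}=2\cdot2^{-l\beta}l^{R+1/4}$ for $i\le l\le bi$, and by $y_j=\xast_j$ for the other $j\in\mathcal I$. Then $\|y\|_s\le C$. Let $\zeta=2^{-b'i}$, where the constant $b'$ is so large that $\zeta\le\tau j^{-s}$ on $\mathcal I$, and that $\zeta\sqrt{|\mathcal I|}\le2^{-bi(\beta+p)}$. Consider two independent events.
\begin{itemize}
\item[(a)] $|x_j-y_j|\le\zeta$ for all $j\in\mathcal I$.
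\item[(b)] The part $\tilde x$ of $x$ outside $\mathcal I$ satisfies $\|\tilde x\|_t\le Cn^{t-s}$, and $|x_{2^l}|>2^{-l\beta}l^{R+1/4}$ for all $l>bi$.
\end{itemize}
Bounding the Gaussian densities from below, (a) has probability at least $(c\zeta)^{|\mathcal I|}\exp(-\|y\|_s^2/\tau^2)\ge e^{-C\lambda_i}$. For (b) we have $\E\|\tilde x\|_t^2\le Cn^{2t-2s}$, and the second condition fails with probability at most
$$2\sqrt n\sum_{l>bi}2^{-l(\beta-s)}l^{R+1/4}\le Cn^{-1/2}i^{R+1/4}.$$
So (b) has probability at least $1/2$ for large $i$.

Suppose that both events occur. Then $\|\tilde x\|\le Cn^{-s}\le C2^{-i\beta}$. The part of $x-\xast$ on the coordinates $j<2^i$ has norm at most $\rho_i$, and the remaining part has norm at most $C2^{-i\beta}i^{R+1/4}$. Thus, for large $i$,
$$\|x-\xast\|_{-p}\le C\rho_i,\qquad\|Q_{2^i}x\|\le C2^{-i\beta}i^{R+1/4},\qquad\|x-\xast\|_t\le\tfrac14,$$
where the last bound uses $t<s<\beta$. Consequently $\chi_i(x)=0$ and $x\in G_i$, so that $f(x)\ge e^{-R-1/4-\lambda_i}$. Integration over $\tau$ proves (\ref{eq:lower}).

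\emph{Item (2), contraction.} Let $i_*\ge2$ be the smallest index with $\rho_{i_*}\le\delta\sqrt{\lambda_{i_*}}$, and put $N=\lceil\lambda_{i_*}\rceil\ge2^{i_*}$. Then $i_*\asymp\log(1/\delta)$ and $\rho_{i_*}\asymp\delta\sqrt N$. For a large fixed integer $L$, the following three properties hold with $\mu^\delta_{T,\xast}$-probability tending to one:
\begin{equation}\label{eq:three}
\|x-\xast\|_{-p}\le C\rho_{i_*},\qquad x\in\bigcup_{i\le i_*+L}G_i,\qquad\|x\|_t>R-\tfrac14 .
\end{equation}
The first follows from (\ref{eq:lower}) and Lemma~\ref{lem:forward}. The second follows from (\ref{eq:lower}) and Lemma~\ref{lem:evidence}, since the complement has prior mass at most $C\sum_{i>i_*+L}e^{-\lambda_i}\le Ce^{-2^LN}$. The third follows from Proposition~\ref{prop:cons}, since $\|\cdot\|_t$ is lower semicontinuous on $X$.

Let $x$ satisfy (\ref{eq:three}), with $x\in G_i$ and $i\le i_*+L$. As $\xast\in X_\beta$, there is $l_0$ with $|\xast_{2^l}|\le2^{-l\beta}/2$ for $l\ge l_0$. For every $l\ge\max\{i,l_0\}$, the coordinate $2^l$ then shows that
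\begin{equation}\label{eq:marker}
\tfrac12\,2^{-l(\beta+p)}\,l^{\,\|x\|_t+\chi_i(x)}\le\|x-\xast\|_{-p}\le C\,2^{-i_*(\beta+p)}\,i_*^{R+1/4}.
\end{equation}
First take $l=i_*+L$. For small $\delta$ this gives $\|x\|_t+\chi_i(x)\le R+1/2$, and the third property in (\ref{eq:three}) forces $\chi_i(x)=0$. Next take $l=\max\{i,l_0\}$. For small $\delta$ this gives $i>l_0$ and $2^{-i}\le2^{-i_*}i_*^{C}$. Therefore
$$\|x-\xast\|\le2^{ip}\|x-\xast\|_{-p}+\|Q_{2^i}x\|+\|Q_{2^i}\xast\|\le2^{-i_*\beta}\,i_*^{C}.$$
By the definition of $i_*$ we have $2^{-i_*(\beta+p+\beta/(2s))}\le\delta\sqrt{i_*}$, and the stated rate follows.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AC} S. Agapiou and I. Castillo, \emph{Heavy-tailed Bayesian nonparametric adaptation}, Ann. Statist. \textbf{52} (2024).

\bibitem{ACE} S. Agapiou, I. Castillo and P. Egels, \emph{Leveraging tails for adaptation}, arXiv:2606.20480.

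\bibitem{ALS} S. Agapiou, S. Larsson and A. M. Stuart, \emph{Posterior contraction rates for the Bayesian approach to linear ill-posed inverse problems}, Stochastic Process. Appl. \textbf{123} (2013).

\bibitem{AM} S. Agapiou and P. Math\'e, \emph{Preconditioning the prior to overcome saturation in Bayesian inverse problems}, arXiv:1409.6496.

\bibitem{AS} S. Agapiou and A. Savva, \emph{Adaptive inference over Besov spaces in the white noise model using $p$-exponential priors}, arXiv:2209.06045.

\bibitem{Bak} A. B. Bakushinskii, \emph{Remarks on choosing a regularization parameter using the quasi-optimality and ratio criterion}, USSR Comput. Math. Math. Phys. \textbf{24} (1984).

\bibitem{BE} P. Borwein and T. Erd\'elyi, \emph{Polynomials and polynomial inequalities}, Springer, 1995.

\bibitem{Cas} I. Castillo, \emph{Lower bounds for posterior rates with Gaussian process priors}, Electron. J. Stat. \textbf{2} (2008).

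\bibitem{Fre} D. A. Freedman, \emph{On the asymptotic behavior of Bayes estimates in the discrete case II}, Ann. Math. Statist. \textbf{36} (1965).

\bibitem{GGV} S. Ghosal, J. K. Ghosh and A. W. van der Vaart, \emph{Convergence rates of posterior distributions}, Ann. Statist. \textbf{28} (2000).

\bibitem{GVY} S. Gugushvili, A. W. van der Vaart and D. Yan, \emph{Bayesian linear inverse problems in regularity scales}, arXiv:1802.08992.

\bibitem{KS} B. Knapik and J.-B. Salomond, \emph{A general approach to posterior contraction in nonparametric inverse problems}, Bernoulli \textbf{24} (2018).

\bibitem{KSVZ} B. T. Knapik, B. T. Szab\'o, A. W. van der Vaart and J. H. van Zanten, \emph{Bayes procedures for adaptive inference in inverse problems for the white noise model}, Probab. Theory Related Fields \textbf{164} (2016).

\bibitem{KVZ} B. T. Knapik, A. W. van der Vaart and J. H. van Zanten, \emph{Bayesian inverse problems with Gaussian priors}, Ann. Statist. \textbf{39} (2011).

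\bibitem{Mat} P. Math\'e, \emph{Bayesian inverse problems with non-commuting operators}, arXiv:1801.09540.

\bibitem{Ray} K. Ray, \emph{Bayesian inverse problems with non-conjugate priors}, Electron. J. Stat. \textbf{7} (2013).

\bibitem{RBGK} Y. Ritov, P. J. Bickel, A. C. Gamst and B. J. K. Kleijn, \emph{The Bayesian analysis of complex, high-dimensional models: can it be CODA?}, Statist. Sci. \textbf{29} (2014).

\bibitem{Sei} T. I. Seidman, \emph{Nonconvergence results for the application of least-squares estimation to ill-posed problems}, J. Optim. Theory Appl. \textbf{30} (1980).

\bibitem{SVZ} B. T. Szab\'o, A. W. van der Vaart and J. H. van Zanten, \emph{Empirical Bayes scaling of Gaussian priors in the white noise model}, Electron. J. Stat. \textbf{7} (2013).

\end{thebibliography}

\end{document}
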